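# Momentum as Energy: Tight Worst-Case Rates for Delayed Normalized Momentum and a Sharper Bound for AdaMasFL

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaMasFL (Yan et al., 2025a) is a tuning-free asynchronous federated method built on normalized momentum. Its guarantee, like the standard one for normalized SGD with momentum, contains the term $L\gamma/\beta$, where $L$ is the smoothness, $\gamma$ the stepsize and $\beta$ the momentum weight. We show that this term is loose and find its replacement.

Assume bounded variance, fresh samples, data-independent delays of at most $\tau$, and $T\ge\beta^{-2}$ rounds. We prove a sharper upper bound for any participation level, number of local steps and data heterogeneity. With AdaMasFL's own parameters and large $T$, the leading constant falls from $\Delta+L+\sigma$ to $\Delta+\sigma+\sqrt{L\Delta}+L^{2/3}\sigma^{1/3}$, where $\Delta$ is the initial gap and $\sigma$ the noise level.

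We construct matching examples for one local step and full participation, under a limit on the number of clients that these parameters meet for large $T$. The bounds match up to absolute constants below the trivial level $\sqrt{L\Delta}$. For one client, this determines the worst-case order of normalized SGD with momentum for every $\gamma$ and every $\beta\ge T^{-1/2}$. Its convergence threshold is $\beta\gg\gamma^{4/3}$, whereas the standard analysis requires $\beta\gg\gamma$. The lower bounds concern these algorithms, not all algorithms.

## 1. Introduction

Federated training runs on devices whose data and speeds the server cannot inspect, so stepsizes that depend on smoothness, noise or delay are hard to use. Yan et al. (2025a) respond with AdaMasFL, in which clients normalize a stale, variance-reduced momentum. Its hyperparameters depend only on the cohort size $S$, the number of local steps $K$ and the number of rounds $T$. Their Theorem 4.1 bounds the average gradient norm by a leading term of order $(\Delta+L+\sigma)/(SKT)^{1/4}$, plus further terms, most of which grow with the delay.

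A tuning-free method runs with parameters that were not fitted to the problem. Its value therefore depends on how quickly its error grows with the misfit. Existing theory leaves two parts of this growth undetermined.

1) **Smoothness:** Analyses of normalized momentum show that the momentum tracks the gradient. Following Cutkosky & Mehta (2020), this gives
$$\frac{\Delta}{\gamma T}+\sigma\sqrt\beta+\frac{L\gamma}{\beta}.\tag{1}$$
The last term is linear in $L$, and it gives no convergence when $\beta\le\gamma$.

2) **Staleness:** The published bound for AdaMasFL keeps its leading order only for $\tau\lesssim(T/SK)^{1/4}$. It comes with no example showing that any of its delay terms occurs.

This raises two questions:

*(i) Must the momentum track the gradient for the method to converge?*

*(ii) What is the actual worst-case cost of running it without knowing $L$, $\sigma$ or $\tau$?*

### 1.1. Main Contributions

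All results are for the model of Section 2.

- **An upper bound without tracking.** For $T\ge\beta^{-2}$, Theorem 3.1 replaces $L\gamma/\beta$ by its geometric mean with a quantity that can be much smaller. With AdaMasFL's parameters and large $T$, the bound is of order
$$\frac{\Delta+\sigma+\sqrt{L\Delta}+L^{2/3}\sigma^{1/3}}{(SKT)^{1/4}}+L\sqrt{\frac\tau T}+\frac{L\tau(SK)^{1/4}}{T^{3/4}}.\tag{2}$$

- **Matching examples.** For $K=1$, full participation and large $T$, every term of (2) is attained, up to the cap $\sqrt{L\Delta}$. The exponent $2/3$ comes from a function on which mean-zero noise carries the iterates steadily uphill.

- **The worst case of normalized momentum.** For one client and $K=1$, the bounds match for all $\gamma$, $\tau$ and $\beta\ge T^{-1/2}$, up to the same cap (Theorem 4.1). For example, $\gamma=\beta=T^{-1/2}$ without delay has worst-case rate $\Theta(T^{-1/12})$, although (1) does not tend to zero.

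### 1.2. Related Work

Bound (1) underlies the parameter-agnostic results of Yang et al. (2023) and Hübler et al. (2024), and the federated results of Yan et al. (2025a;b). Wu & Luo (2026) add a term $L\gamma\tau$ for an asynchronous method that normalizes at the server and has a single objective. Sadiev et al. (2026) treat general norms. Pan et al. (2026) improve the communication cost of parameter-free synchronous training by clipping, with a constant that is again linear in $L$.

Algorithm-specific lower bounds are known for normalized SGD without momentum (Hübler et al., 2025) and under relaxed smoothness (Hübler et al., 2024). We know of no earlier result that determines the worst case with momentum under ordinary smoothness.

Several of our tools are borrowed.

- The energy $f(\theta)+(\gamma/\beta)\|g\|$ is the Lyapunov function of Hamiltonian descent and Lion (Maddison et al., 2018; Chen et al., 2024). We contribute the sharp rate at which noise and staleness can increase it.
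- Our passage from momentum to gradient is a discrete Landau–Kolmogorov inequality. Small averages of gradients play a similar role in Cutkosky et al. (2023).
- Drori & Shamir (2020) build hard instances for SGD using interpolation and random signs in fresh coordinates. We use both devices, with the extension formula of Azagra et al. (2018).
- Uphill transport by state-dependent noise is known in physics (Büttiker, 1987). Delay as extra inertia appears in Mitliagkas et al. (2016).

## 2. Problem Setup

There are $N$ clients and $f=\frac1N\sum_if_i$, with $f(\theta^0)-\inf f\le\Delta$. We take $L,\Delta,\gamma>0$, $\eta\ge0$ and $0<\beta\le1$. The dissimilarity of the $f_i$ is unrestricted.

**Assumption 2.1** (Smoothness). Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.2** (Noise). The gradient $\nabla F_i(\theta;\xi)$ has mean $\nabla f_i(\theta)$ and variance at most $\sigma^2$. All samples are independent.

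**Assumption 2.3** (Delay). The delays $\tau_i^t$ are integers fixed before the run, and $0\le\tau_i^t\le\min\{\tau,t\}$ for an integer $\tau$.

Let $u(x)=x/\|x\|$, with $u(0)=0$. AdaMasFL initializes $Y_i^{-1}=c_i^0$ as the mean of $K$ stochastic gradients at $\theta^0$. Write $c^t=\frac1N\sum_ic_i^t$ and set $g^0=c^0$.

In round $t$, with $p=t-\tau_i^t$, client $i$ starts at $\theta_i^{t,0}=\theta^p$. For $0\le k<K$ it computes
$$z_i^{t,k}=(1-\beta)g^p+\beta\big(\nabla F_i(\theta_i^{t,k};\xi_i^{t,k})-Y_i^{t-1}+c^p\big),\qquad\theta_i^{t,k+1}=\theta_i^{t,k}-\eta\,u(z_i^{t,k}).\tag{3}$$
Let $Y_i^t$ be the mean of these $K$ stochastic gradients. The server independently draws a uniform set $\mathcal S_t$ of $S$ clients and sets
$$\begin{aligned}\theta^{t+1}&=\theta^t-\gamma d^t,& d^t&=\frac1{SK}\sum_{i\in\mathcal S_t}\sum_ku(z_i^{t,k}),\\ g^{t+1}&=(1-\beta)g^t+\beta w^t,& w^t&=c^t+\frac1S\sum_{i\in\mathcal S_t}(Y_i^t-c_i^t).\end{aligned}\tag{4}$$
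It replaces $c_i^t$ by $Y_i^t$ for $i\in\mathcal S_t$ and keeps the other entries.

These are Algorithms 3 and 4 of Yan et al. (2025a). As in their analysis, every update that the server reads consists of fresh samples. Reading one buffered update repeatedly is not modelled. For $N=S=K=1$ and $\tau=0$ we have $z_1^{t,0}=g^{t+1}$, which is normalized SGD with momentum.

We study
$$\mathcal G=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\theta^t)\|$$
and its supremum $\mathcal G^*$ over all admissible dimensions, functions, oracles and delays. We abbreviate
$$\ell=L\gamma,\qquad\Lambda=\frac{L\gamma}\beta,\qquad\delta=\frac\Delta{\gamma T},\qquad\nu=\sigma\sqrt{\frac\beta{SK}}.$$
The symbols $c$, $C$, $\lesssim$ and $\asymp$ involve only absolute constants.

## 3. Energy-Based Analysis

### 3.1. Proof Design

This subsection gives the intuition. Without noise or delay, the continuous dynamics are $\dot\theta=-\gamma u(g)$ and $\dot g=\beta(\nabla f-g)$. The energy $f+(\gamma/\beta)\|g\|$ then falls at rate $\gamma\|g\|$. So the momentum is small on average, even when it is a poor estimate of the gradient.

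**Energy Supplied by Noise.** Freeze the gradient over $W$ rounds. The momentum then moves along a line. Lemma A.1 shows that perturbations of size $\rho$ cost $O(\rho/\beta)$ over the whole line, however large the gradient is. Freezing and noise give $\rho\approx\beta(\ell W^2+\sigma\sqrt W)$. The cost per round is therefore $\ell W+\sigma/\sqrt W$, whose minimum has order $(\sigma^2\ell)^{1/3}$.

**Stale Directions.** Along this line, alignment with the frozen gradient only improves. Every stale direction is therefore at least as good as the stalest one. If we measure the energy with a momentum that is exactly $\tau$ rounds old, it telescopes for every delay pattern.

**From Momentum to Gradient.** A gradient of size $\epsilon$ persists for about $\epsilon/\ell$ rounds, so it builds a momentum of size $\epsilon^2/\Lambda$. An average momentum of size $m\le\Lambda$ thus forces $\epsilon\lesssim\sqrt{m\Lambda}$.

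### 3.2. Theoretical Analysis of AdaMasFL

The following theorem is proved in Appendix B.

**Theorem 3.1.** *Let Assumptions 2.1–2.3 hold and let $T\ge\beta^{-2}$. Put*
$$b=\ell(1+\tau)+L\eta(K-1),\qquad s=\frac\sigma{\sqrt{SK}}+\frac{\ell N}{S^{3/2}},\qquad\kappa=\sigma+\frac{\ell N}S,$$
$$m=\delta+b+s\sqrt\beta+(s^2\ell)^{1/3}+\beta\kappa+\sqrt{\kappa\ell}.$$
*Then $\mathcal G\lesssim m+\sqrt{m\Lambda}$.*

Here $b$ measures staleness and local drift, $s$ measures the noise entering the server's momentum, and $\kappa$ measures the noise inside each client's normalization. AdaMasFL's choice $\beta=\sqrt{SK/T}$ always satisfies $T\ge\beta^{-2}$.

## 4. Matching Examples

### 4.1. Instance Design

The two main examples prescribe a sequence of gradients, compute the resulting iterates, and fit a smooth function to them.

**The Helix.** The iterates spiral around an axis. The gradient rotates quickly and almost cancels in the momentum, so the motion consumes little energy. A delay makes the step lag behind the rotating gradient, which supplies enough energy to sustain the motion.

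**The Ratchet.** In every round, noise creates momentum in a new coordinate. The function brakes this motion and then becomes flat in that coordinate, which converts the momentum into height. After climbing for half of the run, the iterates spend the stored height on a helix.

### 4.2. Theoretical Analysis of the Worst Case

Define
$$\mathcal R=\delta+\ell(1+\tau)+\nu+\sqrt{\Lambda\big(\delta+\ell(1+\tau)\big)}+\Lambda^{2/3}\nu^{1/3}.$$
The next theorem is proved in Appendix C, and its corollaries in Appendix D.

**Theorem 4.1.** *Under Assumptions 2.1–2.3, let $K=1$ and $S=N$. Suppose that*
$$N=1\qquad\text{or}\qquad N\le\min\Big\{\frac1\beta,\ \sqrt{\frac\sigma\ell},\ \frac{L\Delta}{\ell\Lambda}\Big\}.\tag{5}$$
*Then $\mathcal G^*\gtrsim\min\{\mathcal R,\sqrt{L\Delta}\}$ for every $T$. If $T\ge\beta^{-2}$, then also $\mathcal G^*\lesssim\mathcal R$.*

The cap is natural, because $\|\nabla f(\theta^0)\|\le\sqrt{2L\Delta}$ before any step is taken. For normalized SGD with momentum, the theorem replaces (1) by
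$$\mathcal R\asymp\frac\Delta{\gamma T}+\sigma\sqrt\beta+\sqrt{\frac{L\Delta}{\beta T}}+\frac{L\gamma+\sigma^{1/3}(L\gamma)^{2/3}}{\sqrt\beta}.$$

**Corollary 4.2** (Tuning-free parameters). *Let $\sigma>0$, $\gamma=(SK)^{1/4}T^{-3/4}$, $\beta=\sqrt{SK/T}$ and $\eta=1/(K\sqrt T)$. There is a threshold $T_0(L,\Delta,\sigma,N,S,K)$, independent of $\tau$, such that the following hold for $T\ge T_0$.*

1. *$\mathcal G^*$ is at most $C$ times (2).*
2. *If $K=1$ and $S=N$, then $\mathcal G^*$ is at least $c$ times the minimum of (2) and $\sqrt{L\Delta}$.*

For fixed $L,\Delta,\sigma$, the leading rate therefore survives delays of order $\sqrt{T/(SK)}$. When $K=1$ and $S=N$, it survives no larger order.

**Corollary 4.3** (Convergence threshold). *Let $N=S=K=1$ and fix $L,\Delta,\sigma>0$. Let $\gamma,\beta,\tau$ depend on $T$, with $\beta\ge T^{-1/2}$. Then $\mathcal G^*\to0$ if and only if*
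$$\gamma T\to\infty,\qquad\beta\to0,\qquad\gamma^{4/3}/\beta\to0,\qquad\gamma\tau\to0,\qquad\gamma^2\tau/\beta\to0.$$

## 5. Comparisons with Existing Guarantees

Table 1: Guarantees with problem-independent parameters and large $T$. The constant multiplies $(SKT)^{-1/4}$, with $S=K=1$ in the first two rows.

| Analysis | Setting | Leading constant | Tolerated delay |
|---|---|---|---|
| Cutkosky & Mehta (2020) | one machine | $\Delta+L+\sigma$ | – |
| Wu & Luo (2026), bound evaluated untuned | one objective, server normalization | $\Delta+L+\sigma$ | $T^{1/2}$ |
| Yan et al. (2025a) | AdaMasFL | $\Delta+L+\sigma$ | $(T/SK)^{1/4}$ |
| **Corollary 4.2** | AdaMasFL (tight for $K=1$, $S=N$) | $\Delta+\sigma+\sqrt{L\Delta}+L^{2/3}\sigma^{1/3}$ | $(T/SK)^{1/2}$ |

By the AM–GM inequality, (2) never exceeds the published bound by more than a constant factor. Its leading term is smaller by a factor of order $L^{1/3}$ when $L$ grows and $\Delta,\sigma$ are fixed. The improved delay tolerance already follows from a careful tracking argument (Appendix B.1). The sublinear dependence on $L$ needs the energy argument.

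The gain disappears under optimal tuning, where $\delta\asymp\Lambda\asymp\nu$, as the lower bound of Arjevani et al. (2023) requires. The examples also expose a cost of normalization. Plain SGD with stepsize $T^{-1/2}$ has constant $\sqrt\Delta+\sigma\sqrt L$ once $T\ge L^2$ (Ghadimi & Lan, 2013). No analysis can give untuned normalized momentum this $\sqrt L$ dependence.

## 6. Conclusions

Normalized momentum can converge without tracking the gradient, and its worst case is governed by the energy that noise and delay supply. Our upper bound covers all $N$, $S$ and $K$. The examples show that (2) cannot be improved as a general guarantee for AdaMasFL.

We have not proved matching examples for $K>1$ or $S<N$, and we have not determined the sharp dependence on the average delay. The ratchet uses dimension $O(NT)$, so the exponent of $L$ in fixed dimension also remains open.

## A. Technical Lemmas

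We repeatedly use $\|u(x+n)-u(x)\|\le2\|n\|/\|x\|$ for $x\neq0$.

**Lemma A.1** (Perturbed line). *Fix vectors $a_0,v$ and let $a_{j+1}=(1-\beta)a_j+\beta v$. Let $W$ be a positive integer with $\beta W\le1/4$. For $0\le j<W$, let $z_j=a_{J_j}+n_j$, where $J_j\in[j+1,2W]$ is a random index and $\mathbb E\|n_j\|^2\le\rho^2$. No independence is assumed. Then*
$$\sum_{j<W}\mathbb E\langle v,u(z_j)\rangle\ge\frac{\|a_W\|-\|a_0\|-30\rho}\beta+\sum_{j<W}\|a_j\|.$$

*Proof.* If $v=0$, the claim follows from $\|a_{j+1}\|=(1-\beta)\|a_j\|$. Otherwise put $e=u(v)$ and $x(y)=a_0+ye$. Let $h$ be the distance from this line to the origin.

With $y_j=((1-\beta)^{-j}-1)\|v\|$, we have $a_j=(1-\beta)^jx(y_j)$. Since $(1-\beta)^{2W}\ge1/2$,
$$u(z_j)=u\big(x(y_{J_j})+n_j'\big),\qquad\text{where }n_j'=(1-\beta)^{-J_j}n_j\text{ and }\mathbb E\|n_j'\|^2\le4\rho^2.$$

Take $x\ne0$ on the line, and write $u=u(x)$ and $u'=u(x+n)$. The component of $e$ orthogonal to $u$ has norm $h/\|x\|$. If $x+n\ne0$, then $\langle u,u-u'\rangle=\frac12\|u-u'\|^2$, so
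$$\langle e,u-u'\rangle\le\tfrac12\|u-u'\|^2+\frac h{\|x\|}\|u-u'\|\le\frac{2\|n\|^2+2h\|n\|}{\|x\|^2}.$$
The final bound also holds when $x+n=0$.

For each $n$, the map $y\mapsto\langle e,u(x(y)+n)\rangle$ is a subgradient of a convex function of $y$, so it is nondecreasing. Hence, for $y\in[y_j,y_{j+1}]$,
$$\mathbb E\langle e,u(z_j)\rangle\ge\langle e,u(x(y))\rangle-\varphi(y),\qquad\varphi(y)=\min\Big\{2,\frac{8\rho^2+4h\rho}{\|x(y)\|^2}\Big\}.$$
Now $\|x(y)\|^2=h^2+(y-y_*)^2$ for some $y_*$, which gives $\int_{\mathbb R}\varphi\le16\rho+4\pi\rho\le30\rho$.

Average the last display over $[y_j,y_{j+1}]$, whose length is $\beta\|v\|(1-\beta)^{-j-1}\ge\beta\|v\|$. After multiplying by $\|v\|$,
$$\mathbb E\langle v,u(z_j)\rangle\ge\frac{\|a_{j+1}\|-(1-\beta)\|a_j\|}\beta-\frac1\beta\int_{y_j}^{y_{j+1}}\varphi.$$
Summing over $j$ finishes the proof. ∎

For the next lemma, let $v^t=\nabla f(\theta^t)$. Since $\|d^t\|\le1$, we have $\|v^{t+1}-v^t\|\le\ell$. Let $\mathcal F_t$ contain all randomness before round $t$, and write $\|X\|_r=\mathbb E[\|X\|^2\mid\mathcal F_r]^{1/2}$.

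Draw auxiliary pairs $(i_t,k_t)$ uniformly and independently of the run. Set $z^t=z_{i_t}^{t,k_t}$ and $p_t=t-\tau_{i_t}^t$. Then $\mathbb E[d^t\mid\mathcal F_t]=\mathbb E[u(z^t)\mid\mathcal F_t]$.

**Lemma A.2** (Errors of the algorithm). *We can write*
$$w^t=v^t+B^t+\zeta^t,\qquad z^t=(1-\beta)g^{p_t}+\beta v^{p_t}+\beta\psi^t,$$
*where $\|B^t\|\le b$ and $(\zeta^t)$ is a martingale difference sequence. For each $r$, there are $\mathcal F_r$-measurable $s_r,\kappa_r$ such that:*

- *$\|\zeta^t\|_r\le s_r$ for $t\ge r$, and $\mathbb Es_r^2\lesssim s^2+b^2$;*
- *$\|\psi^t\|_r\le\kappa_r$ for $t\ge r+\tau$, and $\mathbb E\kappa_r^2\lesssim\kappa^2+b^2$.*

*Proof.* Every local point of round $t$ is within $\gamma\tau+\eta(K-1)$ of $\theta^t$. Thus $Y_i^t=\nabla f_i(\theta^t)+B_i^t+M_i^t$ with $\|B_i^t\|\le b-\ell$. Here $M_i^t$ is the mean of the $K$ sampling errors. Given $\mathcal F_t$, the $M_i^t$ are independent and centered, with second moments at most $\sigma^2/K$. Define
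$$\Phi^t=\frac1N\sum_i\|c_i^t-\nabla f_i(\theta^t)\|^2,\qquad\Gamma^t=\frac1N\sum_i\|Y_i^{t-1}-\nabla f_i(\theta^t)\|^2.$$

Let $q=S/N$ and $\bar\Phi=6(\sigma^2/K+b^2+\ell^2/q^2)$. Young's inequality gives the usual control-variate recursion (compare Lemma D.2 of Yan et al., 2025a):
$$\mathbb E[\Phi^{t+1}\mid\mathcal F_t]\le\Big(1+\frac q2\Big)\Big[(1-q)\Phi^t+2q\Big(\frac{\sigma^2}K+b^2\Big)\Big]+\Big(1+\frac2q\Big)\ell^2\le\Big(1-\frac q2\Big)\Phi^t+\frac q2\bar\Phi.$$
Also $\mathbb E[\Gamma^{t+1}\mid\mathcal F_t]\le2b^2+2\sigma^2/K$, and $\mathbb E\Phi^0=\mathbb E\Gamma^0\le\sigma^2/K$. So each $X\in\{\Phi,\Gamma\}$ satisfies
$$\mathbb EX^r\le\bar\Phi,\qquad\mathbb E[X^t\mid\mathcal F_r]\le X^r+\bar\Phi\quad(t\ge r).$$

Set $B^t=\frac1S\sum_{i\in\mathcal S_t}B_i^t$. The remainder is
$$\zeta^t=\frac1S\sum_{i\in\mathcal S_t}M_i^t+\Big[\frac1S\sum_{i\in\mathcal S_t}\big(\nabla f_i(\theta^t)-c_i^t\big)-(v^t-c^t)\Big].$$
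Given $\mathcal F_t$, its two parts are centered and uncorrelated, with total second moment at most $\sigma^2/(SK)+\Phi^t/S$. Take $s_r^2=\sigma^2/(SK)+(\Phi^r+\bar\Phi)/S$.

Finally, with $(i,k,p)=(i_t,k_t,p_t)$,
$$\psi^t=\big[\nabla F_i(\theta_i^{t,k};\xi_i^{t,k})-\nabla f_i(\theta^t)\big]-\big[Y_i^{t-1}-\nabla f_i(\theta^t)\big]+[c^p-v^p].$$
We have $\|c^p-v^p\|^2\le\Phi^p$, and $p\ge r$ when $t\ge r+\tau$. Take $\kappa_r^2=3(\sigma^2+b^2+\Gamma^r+\Phi^r+2\bar\Phi)$. ∎

Fix a possibly empty set $\mathcal J$ of coordinates, not containing the first. A *flip* is a linear map that changes the signs of some coordinates in $\mathcal J$.

**Lemma A.3** (Realization). *Let $x^0=0$ and $x^{t+1}=x^t-\gamma d^t$. Suppose that vectors $v^t$, $0\le t<T$, satisfy the following.*

*(i) $\|d^t\|\le1$ and $d_1^t\ge1/4$.*

*(ii) Consecutive $v^t$ differ by at most $\ell/200$.*

*(iii) For $j\in\mathcal J$, $x_j^t\le0$ and $|v_j^t|\le\frac L4|x_j^t|$.*

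*(iv) $\gamma\sum_{r<t}\big(\langle v^r,d^r\rangle-\ell/200\big)+\|v^t\|^2/(2L)\le\Delta$.*

*Then there is an $L$-smooth $f$ with $f(0)-\inf f\le\Delta$ and $\nabla f(Dx^t)=Dv^t$ for all $t<T$ and all flips $D$.*

*Proof.* Put $\phi_t=-\gamma\sum_{r<t}(\langle v^r,d^r\rangle-\ell/200)$, and consider all triples $(Dx^t,Dv^t,\phi_t)$. For two triples $(x,v,\phi)$ and $(x',v',\phi')$, let
$$X=\|x'-x\|,\qquad R=\phi'-\phi-\tfrac12\langle v+v',x'-x\rangle.$$
We claim that
$$\|v'-v\|\le LX/2,\qquad|R|\le LX^2/8.\tag{6}$$

First take unflipped triples at times $r$ and $t=r+n$. By (i), $X\ge\gamma n/4$. By (ii), $\|v^t-v^r\|\le LX/50$. Every intermediate gradient is within $\ell n/400$ of $(v^r+v^t)/2$, so
$$|R|\le L\gamma^2(n^2/400+n/200)\le0.12\,LX^2.$$

Now flip a set $I$ of coordinates in one of the triples, and let $P=\sum_{j\in I}x_j^tx_j^r\ge0$. This increases $X^2$ by $4P$. By (iii), it changes $R$ by $|\sum_{j\in I}(v_j^tx_j^r-v_j^rx_j^t)|\le LP/2$. On $I$ we also have $|v_j^t+v_j^r|\le\frac L4|x_j^t+x_j^r|$. Flipping both triples changes nothing, so (6) holds for all pairs.

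To each triple attach the functions
$$Q^\pm(y)=\phi+\langle v,y-x\rangle\pm\tfrac L2\|y-x\|^2.$$
Completing the square and using (6) gives
$$Q'^+(y)-Q^-(y)\ge R-\frac{\|v'-v\|^2}{4L}+\frac{LX^2}4\ge0.$$

Let $H$ be the convex envelope of $\min Q^++\frac L2\|\cdot\|^2$, where the minimum is over all triples. Its conjugate is a maximum of quadratics with Hessian $I/(2L)$, and hence is $1/(2L)$-strongly convex. So $H$ is convex and $2L$-smooth, and $f=H-\frac L2\|\cdot\|^2$ is $L$-smooth.

Each $Q^-+\frac L2\|\cdot\|^2$ is an affine minorant of the function whose envelope is $H$. Therefore $Q^-\le f\le Q^+$, and $f$ has the prescribed values and gradients. By (iv), every $Q^+\ge-\Delta$. Thus $-\Delta+\frac L2\|\cdot\|^2$ is also a convex minorant, and $f\ge-\Delta$. ∎

In the examples, $K=1$, $S=N$, $\theta^0=0$ and all $f_i$ coincide. To *feed* a sequence $(v^t)$ means to run (3)–(4) with $v^t$ in place of $\nabla f(\theta^t)$. If Lemma A.3 applies to the resulting iterates, induction on $t$ shows that the run on $f$ equals the fed run.

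Let $\chi(y)=y-\sin(2\pi y)/(2\pi)$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. This function is nondecreasing and $C^2$. Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$. For $0<a\le A$ and $0<\omega\le1$, define for $t\in\mathbb Z$
$$G^t=\big(a+(A-a)\chi(\omega t),\ A\chi(\omega t)e^{\mathrm i\omega t}\big),\qquad v^t=G^{t-1}+\frac{G^t-G^{t-1}}\beta.\tag{7}$$
Also put
$$\epsilon=A\Big(1+\frac\omega\beta\Big),\qquad\mu=1+\frac{1-\beta}\beta(1-e^{-\mathrm i\omega}).$$
Then $1\le\operatorname{Re}\mu\le1+\omega^2/\beta$. If $\beta\le1/2$, then $\operatorname{Im}\mu\ge\omega/(4\beta)$.

**Lemma A.4** (Helix). *There is an absolute $\omega_0>0$ with the following property. Feed (7) without noise and with delays $\min\{\tau',t\}$. Suppose that either $\tau'=0$, or else $a=A$, $\omega\le\omega_0$ and $\omega\tau'\le2$. Then for all $t$,*
$$d_1^t\ge1/4,\qquad\|v^t\|\le C\epsilon,\qquad\|v^{t+1}-v^t\|\le C\epsilon\omega.$$
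*In the steady rounds $t\ge6/\omega$, we have $\|v^t\|\ge c\epsilon$ and*
$$\langle v^t,d^t\rangle\le\frac A{\sqrt2}\big(1+\operatorname{Re}(\mu e^{2\mathrm i\omega\tau'})\big)+C\epsilon\omega.\tag{8}$$

*Proof.* As a function of real $t$, $G^t$ has $k$th derivative at most $CA\omega^k$ for $k\le2$. This gives the two upper bounds on $v$.

We have $G^t=(1-\beta)G^{t-1}+\beta v^t$, and $G^t=v^t=ae_1$ for $t\le0$. Consequently $Y_i^t=c^{t+1}=v^{t-\tau'}$ and $g^{t+1}=G^{t-\tau'}$. Substitution in (3) gives
$$z_i^{t,0}=G^{t-2\tau'}+\beta(v^{t-\tau'}-v^{t-\tau'-1})-\beta(v^{t-2\tau'}-v^{t-2\tau'-1}).$$
The last two terms cancel if $\tau'=0$. Otherwise their norm is at most $C\beta\epsilon\omega\le2CA\omega$, while $\|G^{t-2\tau'}\|\ge A$. In both cases $\|d^t-u(G^{t-2\tau'})\|\le C\omega$, and the difference is zero when $\tau'=0$. The first coordinate of $u(G^t)$ is at least $1/\sqrt2$, so $d_1^t\ge1/4$ if $\omega_0$ is small.

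In steady rounds, $v^t=A(1,\mu e^{\mathrm i\omega t})$ and $u(G^{t-2\tau'})=(1,e^{\mathrm i\omega(t-2\tau')})/\sqrt2$. This proves (8). The stated bounds on $\mu$ imply $|\mu|\gtrsim1+\omega/\beta$, so $\|v^t\|\ge c\epsilon$. ∎

## B. Proof of Theorem 3.1

We may assume $\tau\le T$. For the analysis, continue the run beyond round $T$ with zero delays.

Smoothness gives $f(\theta^{t+1})\le f(\theta^t)-\gamma\langle v^t,d^t\rangle+L\gamma^2/2$. Since $\|v^0\|\le\sqrt{2L\Delta}$, it also gives $f(\theta^\tau)-\inf f\le2\Delta+L\gamma^2\tau^2$. Hence, for $n\le3T$,
$$\sum_{t=\tau}^{\tau+n-1}\mathbb E\langle v^t,u(z^t)\rangle\lesssim T(\delta+b).\tag{9}$$

### B.1. The Case $m>\Lambda/64$

By Lemma A.2,
$$g^{t+1}-v^{t+1}=(1-\beta)(g^t-v^t)+\beta(B^t+\zeta^t)+v^t-v^{t+1}.$$
Unrolling this and using the orthogonality of the $\zeta^t$ yields
$$\mathbb E\|g^p-v^p\|\lesssim(1-\beta)^ps+\Lambda+b+s\sqrt\beta.$$
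For $t\ge\tau$, it follows that
$$\mathbb E\|z^t-v^t\|\lesssim(1-\beta)^{t-\tau}s+\Lambda+b+s\sqrt\beta+\beta\kappa.$$

Insert $\langle v,u(z)\rangle\ge\|v\|-2\|z-v\|$ in (9), with $n=T$. Use $\|v^t\|\le\|v^{t+\tau}\|+\ell\tau$ and $s/(\beta T)\le s\beta$. The result is $\mathcal G\lesssim m+\Lambda\lesssim m$.

### B.2. The Average Momentum When $m\le\Lambda/64$

Let $W=\lceil m/\ell\rceil$. The definition of $m$ gives $m\ge b$, $m^3\ge s^2\ell$ and $m^2\ge\kappa\ell$. Therefore
$$W\ge\tau+1,\qquad\beta W\le\tfrac1{32},\qquad\ell W\le2m,\qquad s/\sqrt W\le m,\qquad\kappa/W\le m.$$

Fix $r$, and freeze the gradient by setting $a_0=g^r$ and $a_{j+1}=(1-\beta)a_j+\beta v^r$. Then
$$g^{r+j}-a_j=\beta\sum_{t=r}^{r+j-1}(1-\beta)^{r+j-1-t}(v^t-v^r+B^t+\zeta^t),$$
so
$$\|g^{r+j}-a_j\|_r\le\beta\big(\ell j^2+bj+s_r\sqrt j\big).\tag{10}$$

For $0\le j<W$, put $t=r+\tau+j$ and $J_j=p_t-r+1\in[j+1,2W]$. We have
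$$z^t-a_{J_j}=(1-\beta)(g^{p_t}-a_{p_t-r})+\beta(v^{p_t}-v^r)+\beta\psi^t.$$
Since $p_t$ is independent of the run, (10) and Lemma A.2 give
$$\|z^t-a_{J_j}\|_r\le\rho_r:=\beta\big(6\ell W^2+2bW+s_r\sqrt{2W}+\kappa_r\big),\qquad\mathbb E\rho_r\lesssim\beta Wm.$$

Apply Lemma A.1 conditionally on $\mathcal F_r$. Replacing $v^r$ by $v^t$ on its left side costs at most $2\ell W^2$. Replacing $a_j$ by $g^{r+j}$ on its right side costs at most $(W+1/\beta)\rho_r$. Hence
$$\sum_{t=r+\tau}^{r+\tau+W-1}\mathbb E\langle v^t,u(z^t)\rangle\ge\frac{\mathbb E\|g^{r+W}\|-\mathbb E\|g^r\|}\beta+\sum_{j<W}\mathbb E\|g^{r+j}\|-CWm.$$

Sum over $r=0,W,2W,\dots$ until between $2T$ and $3T$ rounds are covered, and apply (9). The first term telescopes. Its initial value is controlled by $T\ge\beta^{-2}$ and $L\Delta=\ell\delta T$:
$$\frac{\mathbb E\|g^0\|}\beta\le\frac{\sqrt{2L\Delta}+s}\beta\le T\big(\sqrt{2\ell\delta}+s\beta\big)\lesssim Tm.$$
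We conclude that
$$\sum_{t<2T}\mathbb E\|g^t\|\lesssim Tm.\tag{11}$$

### B.3. From Momentum to Gradient

Keep $m\le\Lambda/64$ and let $n=\lceil\sqrt{m\Lambda}/\ell\rceil$. Then $W\le n\le T$ and $\beta n\le1/4$.

In $a_n=(1-\beta)^ng^r+(1-(1-\beta)^n)v^r$, the coefficient of $v^r$ is at least $\beta n/2$. Thus (10) yields
$$\mathbb E\|v^r\|\lesssim\frac{\mathbb E\|g^r\|+\mathbb E\|g^{r+n}\|}{\beta n}+\ell n+b+\frac s{\sqrt n}.$$
Average over $r<T$ and use (11). This gives $\mathcal G\lesssim m/(\beta n)+\ell n+m\lesssim\sqrt{m\Lambda}$. ∎

## C. Proof of Theorem 4.1

Here $b=\ell(1+\tau)$, $s\le\sigma/\sqrt N+\ell$ and $\kappa=\sigma+\ell$.

For the upper bound, (5) gives $\beta\sigma\le\nu$ and $\sqrt{\sigma\ell}\le\ell+(\sigma^2\ell/N)^{1/3}$. Since $(\sigma^2\ell/N)^{1/3}=\nu^{2/3}\Lambda^{1/3}$, we get
$$m\lesssim\delta+\ell(1+\tau)+\nu+\nu^{2/3}\Lambda^{1/3}.\tag{12}$$
Both $\nu^{2/3}\Lambda^{1/3}$ and $\sqrt{\nu\Lambda}$ lie between $\nu$ and $\nu^{1/3}\Lambda^{2/3}$. So Theorem 3.1 implies $\mathcal G^*\lesssim\mathcal R$.

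For the lower bound, let $0<E\le\sqrt{L\Delta}$. We construct an instance with $\mathcal G\gtrsim E$ in each of five cases:

- (a) $E\le\delta+\ell$;
- (b) $E\le\ell\tau$;
- (c) $E^2\le\Lambda(\delta+b)$;
- (d) $E\le\nu$;
- (e) $E^3\le\nu\Lambda^2$, where $N=1$ or $E^2\ge N\ell\Lambda$.

To deduce the theorem, take the largest of the five upper limits on $E$, which is comparable to $\mathcal R$, and cap it at $\sqrt{L\Delta}$. In case (e), the extra requirement follows from (5).

Below, $C_0\ge1000$ is a large absolute integer and $\alpha$ is a small absolute constant.

### C.1. A Constant Gradient

In case (a), feed $v^t=Ee_1/200$ with no noise or delay. Then $d^t=e_1$, and the left side of (iv) is at most $\Delta/200+\Delta/2$. Lemma A.3 applies with $\mathcal J=\emptyset$.

In cases (b), (c) and (e) we may now assume $E\ge C_0(\delta+\ell)$, since otherwise (a) applies to $E/C_0$. As $E^2\le L\Delta=\ell\delta T$, this gives
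$$C_0\le E/\ell\le T/C_0.\tag{13}$$

### C.2. The Helix

Every helix below will satisfy
$$\ell/\omega\le E,\qquad\epsilon\omega\le\alpha\ell,\qquad\epsilon\gtrsim\alpha E.\tag{14}$$
By Lemma A.4, conditions (i) and (ii) then hold for small $\alpha$. There are at most $7/\omega\le7T/C_0$ rounds before the steady ones. These rounds and the term $\|v^t\|^2/(2L)$ contribute at most $C\alpha E^2/L\le\Delta/4$ to (iv). The steady rounds have gradient norm $\gtrsim\alpha E$. It remains to bound their contribution to (iv).

**Case (b).** Use delay $\tau'=\lfloor E/\ell\rfloor\le\tau$, and set $\omega=\pi/(2\tau')$ and $a=A$. Choose $A$ so that $\epsilon\omega=\alpha\ell$. By (13), $\omega\le\omega_0$ and (14) holds.

Since $e^{2\mathrm i\omega\tau'}=-1$ and $\operatorname{Re}\mu\ge1$, (8) gives $\langle v^t,d^t\rangle\le C\alpha\ell\le\ell/200$. The steady rounds therefore add nothing positive to (iv).

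**Case (c).** By (a) and (b), we may assume $E\ge C_0(\delta+b)$, which implies $E\le\Lambda$. Use delay $\tau$, and set $\omega=4\ell/E$, $a=A$ and $\epsilon\omega=\alpha\ell$. Then (14) holds, $\omega(1+\tau)\le4/C_0$ and $\beta\le\omega$. It follows that
$$\frac{\alpha\ell}2\le\frac{A\omega^2}\beta\le\alpha\ell,\qquad A\le\frac{\alpha E^2}{16\Lambda}\le\frac{\alpha(\delta+b)}{16}.$$
Using $\sin(2\omega\tau)\ge\omega\tau$,
$$A\big(1+\operatorname{Re}(\mu e^{2\mathrm i\omega\tau})\big)\le2A+\frac{A\omega^2}\beta-\frac{A\omega^2\tau}{4\beta}\le\frac{\alpha(\delta+b)}8+\alpha\ell-\frac{\alpha\ell\tau}8=\frac{\alpha(\delta+9\ell)}8.$$
By (8), $\langle v^t,d^t\rangle-\ell/200\le\delta/2$ for small $\alpha$. The steady rounds add at most $\gamma T\delta/2=\Delta/2$ to (iv).

### C.3. Skewed Noise

For case (d) we adapt the usual skewed-noise obstruction to normalization. Work on $\mathbb R$ without delay. Let $a=E/20$ and
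$$f(x)=ax+\tfrac L2\min\{x,0\}^2,$$
whose initial gap is $a^2/(2L)\le\Delta$.

Put $p=\beta/100$. Each sample is a *kick* with probability $p/N$, and its gradient error is $2a(N\mathbf 1_{\rm kick}/p-1)$. This error is centered, with variance at most $4a^2N/p\le\sigma^2$.

First consider the run on the linear function $ax$, and suppose the initialization has no kick. Let $X_t$ count the kicks in round $t$. Then $g^t=-a+h^t$, where
$$h^0=0,\qquad h^{t+1}=(1-\beta)h^t+200aX_t.$$
Call round $t$ good if $h^{t+1}<a$ and $X_t=X_{t-1}=0$. In a good round, every $z_i^{t,0}$ equals $g^{t+1}<0$, so $\theta$ increases by $\gamma$.

Each kick raises $\log(1+h/a)$ by less than $6$. Multiplying a value $h\ge a$ by $1-\beta$ lowers this potential by at least $\beta/2$. The potential is nonnegative, so at most $(12/\beta+2)\sum_{t<n}X_t$ of the first $n$ rounds are not good. Hence
$$\theta^n\ge\gamma\Big(n-\frac{28}\beta\sum_{t<n}X_t\Big).$$

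For i.i.d. nonnegative variables, the maximal ergodic inequality states that $\mathbb P(\sup_n\frac1n\sum_{t<n}X_t>y)\le\mathbb EX_0/y$. With $y=\beta/28$, this probability is at most $0.28$. An initial kick has probability at most $0.01$. So with probability at least $0.7$, all iterates are nonnegative. On that event the run on $f$ is the same run, and therefore $\mathcal G\ge0.7a$.

### C.4. The Ratchet

In case (e), by (a), (c) and (d), we may assume $E\ge C_0\max\{\delta+\ell,\sqrt{\ell\Lambda},\nu\}$. We use no delay. Set
$$W=\Big\lfloor\frac{E^2}{\ell\Lambda}\Big\rfloor,\qquad\omega=\sqrt{\beta/W},\qquad\varsigma=\alpha\ell W^{3/2},\qquad a=\beta\varsigma\sqrt W.$$
Then $W\ge\max\{N,2\}$. From $E^3\le\nu\Lambda^2$ and (13), we obtain
$$\beta W\le\frac{E^2}{\Lambda^2}\le\frac\nu E\le\frac1{C_0},\qquad\sqrt N\varsigma\le\sigma,\qquad\frac E2\le\frac\ell\omega\le E,\qquad W\le\frac1\omega\le\frac T{C_0}.$$

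**The climb.** Let $T_1=\lfloor T/2\rfloor$ and $T_2=T_1+W+1$. To the three helix coordinates, add a set $\mathcal J$ of orthonormal coordinates $e_{i,r}$, for $1\le i\le N$ and $1\le r\le T_1$. Write $\bar e_r=N^{-1/2}\sum_ie_{i,r}$.

In round $r\in[1,T_1]$, client $i$ has gradient error $\pm\sqrt N\varsigma e_{i,r}$ with a fair sign. There is no other noise. We first analyze the run in which all signs are positive.

Define
$$Z_j=(1-\beta)^j\big(1-\chi(j/W)\big)\quad(j\ge0),\qquad V_j=-(1-\beta)^j\big(\chi(j/W)-\chi((j-1)/W)\big),$$
with $Z_j=0$ for $j<0$. Thus $V_j=0$ unless $1\le j\le W$. Also $Z_0=1$, and $Z_j=(1-\beta)Z_{j-1}+V_j$ for $j\ge1$. For $t\le T_2$, feed
$$v^t=ae_1+\varsigma\sum_rV_{t-r}\bar e_r,\qquad\text{which gives}\qquad g^{t+1}=ae_1+\beta\varsigma\sum_rZ_{t-r}\bar e_r.$$
In particular, $a^2\le\|g^{t+1}\|^2\le2a^2$.

By (3), $z_i^{t,0}-g^{t+1}=\beta(n_i^t-n_i^{t-1})$. Here $n_i^r=\varsigma(\sqrt Ne_{i,r}-\bar e_r)$ for $1\le r\le T_1$, and $n_i^r=0$ otherwise. These differences are orthogonal to $g^{t+1}$ and sum to zero over $i$. They have a common squared norm, at most $2\beta^2N\varsigma^2\le2a^2$. Therefore
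$$d^t=\lambda_tg^{t+1},\qquad\frac1{2a}\le\lambda_t\le\frac1a.$$

**Conditions (i)–(iii).** We have $d_1^t\ge1/2$, which gives (i).

Since $|V_{j+1}-V_j|\le C/W^2$, with at most $W+1$ nonzero differences, $\|v^{t+1}-v^t\|\le C\varsigma W^{-3/2}=C\alpha\ell$. This gives (ii).

Since $Z_j\ge0$, all coordinates of the iterates in $\mathcal J$ are nonpositive. Also $Z_k\ge1/4$ for $0\le k\le W/2$, and $\chi'(y)\le Cy$ for $y\ge0$. For $1\le j\le W$, these facts give
$$|\langle\theta^{r+j},\bar e_r\rangle|\ge\frac{\gamma\beta\varsigma}{2a}\cdot\frac j8=\frac{\gamma j}{16\sqrt W},\qquad|\langle v^{r+j},\bar e_r\rangle|\le\frac{C\varsigma j}{W^2}=\frac{C\alpha\ell j}{\sqrt W}.$$
At other times this gradient component vanishes. The $e_{i,r}$ components are $N^{-1/2}$ times the $\bar e_r$ components, so (iii) holds for small $\alpha$.

**Height gained.** We have
$$\langle v^t,d^t\rangle=\lambda_ta^2\Big(1+\frac1{\beta W}\sum_rV_{t-r}Z_{t-r}\Big)\le a.$$
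For $W<t\le T_1$, the sum includes every $j=t-r\in[1,W]$. Keeping only $j\le W/2$ gives
$$-\sum_jV_jZ_j\ge\tfrac14\chi(1/3)\ge\tfrac1{21}.$$
In these rounds, $\langle v^t,d^t\rangle\le-a/(84\beta W)=-\alpha\ell W/84$. There are at least $T/3$ of them, so they lower the sum in (iv) by at least
$$\alpha\gamma\ell WT/252.\tag{15}$$
The other $2W+1$ rounds before $T_2$ add at most $3\gamma aW\le3\alpha E^2/L$. Also $\|v^t\|\le C\alpha\ell W\le C\alpha E$. Together these contribute at most $\Delta/4$ to (iv), so (iv) holds throughout the climb.

**The descent.** At time $T_2$, both the gradient and the momentum equal $ae_1$, and the noise has ended. From there, feed the helix (7), shifted to start at $T_2$, with $\tau'=0$ and $A=\alpha\ell W/1000\ge a$.

Because $\omega\ge\beta$, we have $\epsilon\omega\le2A/W\le\alpha\ell$ and $\epsilon\ge A\omega/\beta\ge\alpha E/2000$. Thus (14) holds. In steady rounds, (8) gives
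$$\langle v^t,d^t\rangle-\ell/200\le2A.$$
These rounds add at most $2\gamma AT=\alpha\gamma\ell WT/500$ to (iv), which is less than (15). Hence (iv) holds for all $t<T$. At least $T/3$ rounds are steady, so the average gradient norm is $\gtrsim E$.

**The instance.** Lemma A.3 supplies $f$ with $\nabla f(D\theta^t)=Dv^t$ for every flip $D$. The first coordinate of $D\theta^t$ determines $t$, so the prescribed noise depends only on the client and the query point.

To express this noise through sample losses, place the bump
$$\langle e_{i,r},\theta-x\rangle(1-y)_+^2,\qquad y=\|\theta-x\|^2/R^2,$$
at each distinct point $x=D\theta^r$ with $1\le r\le T_1$. Choose $R$ smaller than half the least distance between distinct points $D\theta^t$. The gradient of a bump is $e_{i,r}$ multiplied by a symmetric matrix with eigenvalues $(1-y)^2$ and $(1-y)(1-5y)$. It has norm at most one and equals $e_{i,r}$ at $x$.

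Let $h_i$ be the sum of these bumps, and set $F_i(\theta;\xi)=f(\theta)+\xi\sqrt N\varsigma h_i(\theta)$ with a fair sign $\xi$. Assumption 2.2 holds.

For any outcome of the signs, let $D$ flip the coordinates that received a negative sign. The recursions (3)–(4) commute with $D$, so by induction the run is $(D\theta^t)$. Its gradient norms equal those of the run analyzed above. Thus $\mathcal G\gtrsim E$. ∎

## D. Proofs of the Corollaries

**Corollary 4.2.** The stated parameters give $T\beta^2=SK\ge1$ and
$$(\delta,\Lambda,\nu)=\frac{(\Delta,L,\sigma)}{(SKT)^{1/4}},\qquad\ell\Lambda=\frac{L^2}T.$$
The contributions to $m$ that are absent from the right side of (12) are $O(T^{-3/8})$, with constants that do not depend on $\tau$. For large $T$, these contributions and $\ell$ are at most $\delta$. So (12) holds and $\mathcal R$ is comparable to (2). As in Appendix C, Theorem 3.1 then gives the first claim.

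For $K=1$ and $S=N$, all three limits in (5) tend to infinity with $T$. Theorem 4.1 gives the second claim. ∎

**Corollary 4.3.** By Theorem 4.1, $\mathcal G^*\to0$ if and only if $\mathcal R\to0$. Up to factors that depend on $L,\Delta,\sigma$, the terms of $\mathcal R$ are
$$\frac1{\gamma T},\qquad\gamma(1+\tau),\qquad\sqrt\beta,\qquad\frac1{\sqrt{\beta T}},\qquad\gamma\sqrt{\frac{1+\tau}\beta},\qquad\frac{\gamma^{2/3}}{\sqrt\beta}.$$
The fourth tends to zero because $\beta\ge T^{-1/2}$. The condition $\gamma^{4/3}/\beta\to0$ implies both $\gamma\to0$ and $\gamma^2/\beta\to0$. What remains is exactly the stated list. ∎
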